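# Spectral radius and limit shape of the non-Hermitian diluted Wishart ensemble with Gaussian weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We locate the outermost eigenvalues of the $N\times N$ matrices $F=(XY^\top+\omega YX^\top)/2d$. Here $X$ and $Y$ carry Gaussian weights with correlation $c$ on a common bipartite Erdős–Rényi graph of fixed mean degree, and $|\omega|,|c|<1$. Divided by $\log N$, the spectrum converges in probability to a compact set defined by a variational problem over weighted trees. The same set governs the exponential tails of the average spectral density, and we compute its radius exactly. There is an explicit threshold $\omega_*(c)<0$, with $\omega_*(0)=-(3-\sqrt5)/2$. Above it, the eigenvalue of largest modulus is real and simple with high probability. Below it, the largest modulus belongs to a complex pair, the rescaled outermost eigenvalues converge to a planar Poisson process, and the spectral radius has Gumbel fluctuations.

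## 1. Introduction

The spectrum of a large Wishart matrix [1] ends at a sharp edge. Its position is given by the Marčenko–Pastur law [2], and the fluctuations around it are the basis of significance tests for correlations [3].

Dilution destroys this edge. Sparse symmetric matrices have unbounded spectral tails [4], generated by vertices of large degree [5], and the extreme eigenvalues of sparse Erdős–Rényi graphs obey Poisson statistics [6,7]. For Gaussian weights and constant mean degree, Ganguly and Nam [8] proved that the largest eigenvalue is asymptotic to $\sqrt{2\log N}$ and found its large deviations.

Less is known without symmetry. For unweighted directed Erdős–Rényi graphs, the limiting spectral law [9] and its outer radius [10] were established recently. For asymmetric weights on undirected graphs, cavity calculations predict that the rightmost eigenvalue can be complex [11]. Valigi et al. [12] used a single-defect approximation to describe tails along the real and imaginary axes.

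Guzmán-González and Pérez Castillo [13], extending Refs. [14,15], introduced a diluted Wishart ensemble with an asymmetry parameter $\omega$. They obtained its spectral density by the cavity and replica methods, and saw the eigenvalues move from the real axis towards the imaginary axis as $\omega$ decreases. This suggests a question that does not seem to have been raised: *how far does this spectrum extend, and at which $\omega$ does its outermost eigenvalue leave the real axis?*

Here we answer it for the Gaussian weights used in the numerical part of Ref. [13]. For $|\omega|,|c|<1$, the spectral radius $R(F)$ satisfies
$$
\frac{2d\,R(F)}{\log N}\longrightarrow\max\Big\{(1+\omega)(1+|c|),\ \sqrt{\max(-\omega,0)\,(1-c^2)}\Big\}\tag{1}
$$
in probability. With high probability the outermost eigenvalue is real when the first term is the larger, and non-real when the second is. We also obtain a limit shape for the whole spectrum and, in the complex phase, the local statistics at its outermost points.

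From Ref. [8] we borrow the idea of keeping only the large weights, which breaks the graph into small pieces, and of bounding their eigenvalues by their Frobenius norm. Norm bounds are not sharp for our non-normal matrices. They are replaced by an inequality for the non-real eigenvalues of a weighted tree, proved on the real invariant plane of a conjugate pair. Perturbations are controlled by a resolvent estimate of Gil' [16], and eigenvalues are counted with perturbation determinants, as in Ref. [17].

## 2. Model definitions

Take *sites* $i=1,\dots,N$ and *times* $t=1,\dots,T$, with $N/T\to q$. Each pair $(i,t)$ is an edge independently with probability $d/N$, and $\partial t$, $\partial i$ denote neighbourhoods. The edges carry independent centred Gaussian pairs $(x_{it},y_{it})$ with unit variances and correlation $c$. All other entries of $X=(x_{it})$ and $Y=(y_{it})$ vanish. Throughout, $d,q>0$ and $\omega,c\in(-1,1)$ are fixed. We work with
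$$
H=2d\,F=XY^\top+\omega YX^\top,\qquad \rho_H=\frac1N\sum_{\lambda\in\operatorname{spec}H}\delta_\lambda,\qquad L=\log N .
$$
Eigenvalues are counted with algebraic multiplicity, and "whp" means with probability tending to one.

On each edge write $x=\sqrt{1+c}\,u+\sqrt{1-c}\,w$ and $y=\sqrt{1+c}\,u-\sqrt{1-c}\,w$. The pair $(u,w)$ has density $\pi^{-1}e^{-u^2-w^2}$, so the *cost* $u^2+w^2$ of the edge is a standard exponential variable. Let $Z_t$ be the $N\times2$ matrix with columns $u_t=(u_{it})_i$ and $w_t=(w_{it})_i$, and let $Z=(Z_1,\dots,Z_T)$. Then
$$
H=H(Z)=\sum_t Z_tKZ_t^\top,\qquad K=\begin{pmatrix}a&-\kappa\\ \kappa&-b\end{pmatrix},\tag{2}
$$
where
$$
a=(1+\omega)(1+c),\qquad b=(1+\omega)(1-c),\qquad \kappa=(1-\omega)\sqrt{1-c^2}.
$$
Note that $\det K=\kappa^2-ab=-4\omega(1-c^2)$. The two terms of Eq. (1) are
$$
\alpha=\max(a,b),\qquad \gamma=\sqrt{\max(-\omega,0)(1-c^2)} .
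$$
We have $\gamma>\alpha$ exactly when $\omega<\omega_*$, where $\omega_*$ is the unique root in $(-1,0)$ of
$$
(1+\omega)^2(1+|c|)=-\omega\,(1-|c|).\tag{3}
$$

To each time we attach
$$
W_t=Z_t^\top Z_t,\qquad s_t=\operatorname{tr}W_t,\qquad \tau_t=2\sqrt{\det W_t}\le s_t .
$$
These definitions make sense for any finite bipartite graph with weights $(u,w)\in\mathbb R^2$ on its edges. The *eigenvalues* of such a weighted graph are those of the matrix (2), and its *cost* is $s=\sum_ts_t$.

## 3. Theoretical derivation of the spectral edge

We state the results and outline the mechanism. Complete proofs are in the appendices.

A weighted tree of cost $s$, with its weights multiplied by $\sqrt r$, occurs in the graph roughly $Ne^{-rs}$ times. This leads to the definitions
$$
\mathcal S=\overline{\{\lambda:\ \lambda\text{ is an eigenvalue of a weighted tree of cost at most }1\}},\qquad
I(z)=\inf\{r>0: z\in r\mathcal S\}.
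$$
The set $\mathcal S$ is compact and star-shaped about $0$. It depends on $\omega$ and $c$, but not on $d$ or $q$.

**Theorem 1 (limit shape and tails).**

(a) *$L^{-1}\operatorname{spec}H\to\mathcal S$ in probability, in the Hausdorff distance.*

(b) *For every open $O\subset\mathbb C$ and closed $A\subset\mathbb C$,*
$$
\liminf_{r\to\infty}\liminf_{N\to\infty}\frac1r\log\mathbb E\rho_H(rO)\ge-\inf_OI,\qquad
\limsup_{r\to\infty}\limsup_{N\to\infty}\frac1r\log\mathbb E\rho_H(rA)\le-\inf_AI .
$$

Trees of every size enter the definition of $\mathcal S$. They are controlled by the following inequality, which holds for every non-real eigenvalue of every weighted tree:
$$
|\lambda|^2\le\gamma^2\sum_t\tau_t^2+\alpha^2\sum_{t<t'}s_ts_{t'} .\tag{4}
$$
Let $\mathcal E$ be the filled ellipse with horizontal axis $[-b/2,a/2]$ and vertical semi-axis $\kappa/2$. For $\omega<\omega_*$, define $\theta\in(0,\pi)$ by $\cos\theta=(1+\omega)c/2\gamma$.

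**Theorem 2 (geometry and radius).**

(a) *We have $[-b,a]\subset\mathcal S\subset[-b,a]\cup\mathcal E$, and $0$ is an interior point of $\mathcal S$. For real $x\neq0$, $I(x+iy)\to2I(x)$ as $y\to0$ with $y\ne0$.*

(b) *We have $\max_{z\in\mathcal S}|z|=\max(\alpha,\gamma)$, so Eq. (1) holds. For $\omega>\omega_*$ the maximum is attained only on the real axis. For $\omega<\omega_*$ it is attained only at $\gamma e^{\pm i\theta}$.*

Thus $\mathcal S$ is a two-dimensional body with two real needles, which reach exactly twice as far along the axis as the body does. The decay rate of the density doubles on leaving the real axis.

The last theorem resolves individual eigenvalues. For $\omega<\omega_*$ put
$$
\ell=\left(\sqrt d+\sqrt{\log\frac{d^{3/4}\,T}{2\sqrt\pi\,(\log T)^{5/4}}}\ \right)^{2},\qquad
\nu=\frac dq(1+\omega)c,\qquad \sigma=\frac{1+\omega}{2\gamma\sin\theta}.
$$

**Theorem 3 (outermost eigenvalues).**

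(a) *If $\omega>\omega_*$, then whp $H$ has a unique eigenvalue of largest modulus, and it is real and simple.*

(b) *If $\omega<\omega_*$, then whp the largest modulus is attained by exactly one simple non-real conjugate pair. The points*
$$
\left(\frac{|\lambda|-\nu\cos\theta}{\gamma}-\ell,\ \ \frac{\sqrt L\,(\arg\lambda-\theta)}{\sigma}\right),\qquad\lambda\in\operatorname{spec}H,\ \operatorname{Im}\lambda>0,
$$
*converge in law, on every half-plane $[x_0,\infty)\times\mathbb R$, to the Poisson process of intensity $(2\pi)^{-1/2}e^{-x-y^2/2}\,dx\,dy$. Moreover,*
$$
\mathbb P\big(R(H)\le\gamma(\ell+x)+\nu\cos\theta\big)\to\exp(-e^{-x}).
$$

In the complex phase, near-equality in Eq. (4) forces almost all the cost onto one time $t$, with $W_t$ nearly scalar. The block $Z_tKZ_t^\top$ then has two conjugate eigenvalues of modulus $\gamma\tau_t$. The rest of the graph shifts them by the mean diagonal entry $\nu$. This shift is the analogue of the second-neighbour correction in Ref. [12].

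## 4. Comparison with the regimes studied numerically

The three parameter choices of Ref. [13] give the following values.

| Regime | $\omega$ | $c$ | $\omega_*$ | $\mathcal S\cap\mathbb R$ | $\gamma$ | Outermost points of $\mathcal S$ |
|---|---|---|---|---|---|---|
| Nearly anti-Hermitian | $-0.8$ | $0.8$ | $-0.718$ | $[-0.04,\,0.36]$ | $0.537$ | $0.080\pm0.531\,i$ |
| Nearly Hermitian | $0.3$ | $0.3$ | $-0.488$ | $[-0.91,\,1.69]$ | $0$ | $1.69$ |
| Mixed | $-0.2$ | $0.1$ | $-0.416$ | $[-0.72,\,0.88]$ | $0.445$ | $0.88$ |

The mixed regime lies in the real phase, although its bulk spreads along both axes. These are asymptotic statements, and convergence is slow: for $T=20\,000$ and $d=5$, one has $\log T\approx9.9$ but $\ell\approx23.8$. We have not performed simulations.

The position of the transition depends on the absence of short cycles. Let $c=0$ and $J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}$. The four-cycle with $Z_1=\frac12\mathbf 1_2$ and $Z_2=\frac12J$ has cost $1$ and eigenvalues $\pm i(1-\omega)/2$. Their modulus exceeds $\max(\alpha,\gamma)$ for all $\omega<-1/3$. A bound valid for all graphs therefore cannot give Eq. (1), or the threshold $-(3-\sqrt5)/2\approx-0.382$.

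## 5. Conclusions

With Gaussian weights, the spectrum of the non-Hermitian diluted Wishart ensemble extends to distances of order $\log N$ in every direction and has a deterministic shape on that scale. Its radius is explicit, and its outermost eigenvalue jumps off the real axis at the threshold (3).

Three questions remain open. We have no closed form for the whole boundary of $\mathcal S$. We have not determined the fluctuations in the real phase. Finally, we do not decide which kind of eigenvalue is outermost at $\omega=\omega_*$.

## Appendices

The appendices contain:

1. the eigenvalue inequalities for trees and the proof of Theorem 2;
2. the reduction to a forest and the proof of Theorem 1;
3. the proof of Theorem 3(a);
4. the proof of Theorem 3(b).

We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms. Constants $C$ do not depend on $N$ or $r$. Standard facts on sparse random graphs can be found in Ref. [18].

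## S1. Eigenvalues of weighted trees

**Lemma 1.** *Consider a weighted tree of cost $s$.*

(i) *Its real eigenvalues lie in $[-bs,as]$, and at most one of them has modulus above $\alpha s/2$.*

(ii) *Its non-real eigenvalues lie in $s\mathcal E$ and satisfy Eq. (4).*

*Proof.* Put $p_t=|u_t|^2$ and $m_t=|w_t|^2$. A real eigenvalue has a real unit eigenvector $v$, so
$$
\lambda=\sum_t\big(a\langle u_t,v\rangle^2-b\langle w_t,v\rangle^2\big)\in\Big[-b\sum_t m_t,\ a\sum_t p_t\Big].
$$
In particular, two real eigenvalues of opposite signs satisfy $|\lambda_1|+|\lambda_2|\le\alpha s$.

Now let $\lambda_1,\lambda_2$ be two real eigenvalues or a conjugate pair. By the real Schur form, they are the eigenvalues of $U^\top HU$ for a real matrix $U$ with two orthonormal columns. Write $f\wedge f'=\det(f,f')$ for vectors of $\mathbb R^2$, and set
$$
\hat u_t=U^\top u_t,\quad \hat w_t=U^\top w_t,\quad g_t=\hat u_t\wedge\hat w_t,\quad g=\sum_t g_t,\quad \hat p=\sum_t|\hat u_t|^2,\quad\hat m=\sum_t|\hat w_t|^2 .
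$$
Then $U^\top HU=S+\kappa gJ$, with the symmetric matrix $S=\sum_t(a\hat u_t\hat u_t^\top-b\hat w_t\hat w_t^\top)$. Hence
$$
\lambda_1+\lambda_2=a\hat p-b\hat m,\qquad\lambda_1\lambda_2=\det S+\kappa^2g^2 .\tag{S1}
$$
Since $\hat p+\hat m\le s$, real eigenvalues of the same sign also satisfy $|\lambda_1|+|\lambda_2|\le\alpha s$. This proves (i).

For a conjugate pair, $\det S\le(\operatorname{tr}S/2)^2$ gives $(\operatorname{Im}\lambda)^2\le\kappa^2g^2\le\kappa^2\hat p\hat m$. As
$$
\mathcal E=\{(ap-bm)/2+iy:\ p,m\ge0,\ p+m=1,\ y^2\le\kappa^2pm\},
$$
we get $\lambda\in(\hat p+\hat m)\mathcal E\subset s\mathcal E$.

It remains to prove Eq. (4). The Cauchy–Binet formula gives
$$
\det S=\sum_{t<t'}\big[a^2(\hat u_t\wedge\hat u_{t'})^2+b^2(\hat w_t\wedge\hat w_{t'})^2\big]-ab\sum_{t,t'}(\hat u_t\wedge\hat w_{t'})^2 .
$$
In the last sum keep only the terms $t=t'$, and use $\sum_t g_t^2=g^2-2\sum_{t<t'}g_tg_{t'}$ with $|g_t|\le\sqrt{p_tm_t}$. By Eq. (S1),
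$$
|\lambda|^2\le(\kappa^2-ab)g^2+\sum_{t<t'}\big(a\sqrt{p_tp_{t'}}+b\sqrt{m_tm_{t'}}\big)^2\le4\gamma^2g^2+\alpha^2\sum_{t<t'}s_ts_{t'} .
$$
Finally, if $U_i$ denotes the $i$th row of $U$,
$$
g=\sum_{i<j}(U_i\wedge U_j)\sum_t(u_{it}w_{jt}-u_{jt}w_{it}),\qquad\sum_{i<j}(U_i\wedge U_j)^2=1 .
$$
On a tree two sites share at most one time, so each inner sum has at most one nonzero term. Cauchy–Schwarz and Cauchy–Binet then give $4g^2\le4\sum_t\det W_t=\sum_t\tau_t^2$. ∎

Since $\tau_t\le s_t$ and $2\sum_{t<t'}s_ts_{t'}=s^2-\sum_t s_t^2$, non-real eigenvalues satisfy
$$
|\lambda|\le\alpha's,\qquad\text{where }\alpha'=\max(\gamma,\alpha/\sqrt2),\tag{S2}
$$
and also
$$
|\lambda|^2\le\tfrac12\gamma^2s\,\big(s+\max_t\tau_t\big)\qquad\text{if }\gamma\ge\alpha .\tag{S3}
$$

We need the following dimension-free estimate of Gil' [16]. If $z$ is at distance $\delta>0$ from the spectrum of a matrix $A$, then
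$$
\|(z-A)^{-1}\|\le\sum_{k\ge0}\frac{\|A\|_2^k}{\sqrt{k!}\,\delta^{k+1}} .\tag{S4}
$$
To see this, write the Schur form of $A$ as $D+A'$ with $D$ diagonal, and put $V=(z-D)^{-1}A'$. This matrix is strictly upper triangular, with $\|V\|_2\le\|A\|_2/\delta$. If $v_j$ is the squared norm of its $j$th row, then $|(Vf)_j|^2\le v_j\sum_{l>j}|f_l|^2$. Iterating gives $\|V^k\|^2\le\sum_{j_1<\dots<j_k}v_{j_1}\cdots v_{j_k}\le\|V\|_2^{2k}/k!$, and the Neumann series yields Eq. (S4).

*Proof of Theorem 2.* A single edge realizes every point of $[-b,a]$, and Lemma 1 gives $\mathcal S\subset[-b,a]\cup\mathcal E$.

Join one time to two sites with weights $(\sqrt p,0)$ and $(0,\sqrt m)$, where $\kappa^2pm=y^2$. This contributes $\operatorname{diag}(ap,-bm)+|y|J$. A time of degree one adds any real number $x'$ to a diagonal entry, at cost $I(x')$. Making both diagonal entries equal to $x$ gives
$$
I(x+iy)\le p+m+I(x-ap)+I(x+bm).
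$$
The choice $p=m$ shows that $I(z)\le C|z|$, so $0$ is an interior point. Choosing $p=x/a$ for $x>0$, or $m=|x|/b$ for $x<0$, gives $\limsup_{y\to0}I(x+iy)\le2I(x)$. The matching lower bound follows from $\mathcal S\setminus\mathbb R\subset\mathcal E$. This proves (a).

Lemma 1(i) and Eq. (S2) give $|z|\le\max(\alpha,\gamma)$ on $\mathcal S$, and they settle the case $\gamma\le\alpha$. Suppose $\gamma>\alpha$. The two-site tree with $p=m=1/2$ has matrix $K/2$, whose eigenvalues are $\gamma e^{\pm i\theta}$.

For uniqueness, take trees of cost at most $1$ with eigenvalues satisfying $|\lambda|\to\gamma$. By Eq. (S3), some time has $\tau_t\to1$. Then $W_t\to\frac12\mathbf 1_2$, and the total cost of the other times tends to $0$. Applying Eq. (S4) to $Z_tKZ_t^\top$ shows that $\lambda$ approaches $\{\gamma e^{\pm i\theta}\}$. Equation (1) follows from Theorem 1(a), which we prove next. ∎

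## S2. Reduction to a forest

**Lemma 2.** *For each $\delta>0$ there are $C_\delta$ and $\eta_\delta\in(0,1)$ with the following property. Let $Z^0$ describe a forest whose trees have cost at most $r$, and let $\|Z^1\|\le\eta\sqrt r$ with $\eta\le\eta_\delta$. Then $\|H(Z^0+Z^1)-H(Z^0)\|\le3\|K\|\eta r$, and*
$$
\big\|\big(z-H(Z^0+Z^1)\big)^{-1}\big\|\le C_\delta/r\qquad\text{whenever }\operatorname{dist}\big(z,\operatorname{spec}H(Z^0)\big)\ge\delta r .
$$

*Proof.* The first bound follows from $\|Z^0\|\le\sqrt r$. The matrix $H(Z^0)$ is block diagonal, and each block has Frobenius norm at most $\|K\|r$. Apply Eq. (S4) to each block, and then use a Neumann series. ∎

The lemma also holds along the segment from $Z^0$ to $Z^0+Z^1$. So a contour at distance at least $\delta r$ from $\operatorname{spec}H(Z^0)$ encloses equally many eigenvalues of the two matrices.

Fix $\beta\in(0,1)$. Call an edge *heavy* if its cost exceeds a constant $M$, and *light* otherwise. A *cluster* is a connected component of the heavy edges. For any pair $(i,t)$,
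$$
\mathbb E\big[e^{\beta\,\mathrm{cost}};\ (i,t)\text{ is a heavy edge}\big]=\frac dN\,\frac{e^{-(1-\beta)M}}{1-\beta}.
$$
Choose $M$ so that this is at most $1/(2e(N+T))$ for large $N$. By Cayley's formula, at most $e^n(N+T)^{n-1}$ trees on $n$ vertices contain a given vertex $v$. Likewise, there are at most $(e(N+T))^n$ connected unicyclic graphs on $n$ vertices. Summing over $n$ gives
$$
\mathbb E\sum_{\text{heavy trees }\Gamma\ni v}e^{\beta s(\Gamma)}\le C,\qquad
\mathbb E\sum_{\text{heavy unicyclic }\Gamma}|\Gamma|\,e^{\beta s(\Gamma)}\le C,\tag{S5}
$$
where $|\Gamma|$ is the number of vertices.

Let $\mathcal G$ be the event that every cluster has at most one cycle and that, for all $n$, any $n$ vertices of the full graph span at most $kn$ edges. It holds whp for a large constant $k$. Indeed, the heavy graph is subcritical, and the second property fails with probability at most
$$
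\sum_{n=1}^{N+T}\Big[\frac{e(N+T)}n\Big(\frac{edn}{kN}\Big)^k\Big]^n=o(1).
$$

Given $r\geq1$ and a small $\eta'>0$, call an edge *exceptional* if one of the following holds:

- it belongs to a tree cluster of cost above $r$;
- it belongs to a unicyclic cluster of cost above $\eta'r$;
- it is light and has an endpoint of degree above $\eta'r$.

**Lemma 3.** *For every $\eta>0$, one can choose $\eta'$ so that the following holds on $\mathcal G$. The non-exceptional edges form a matrix $Z^0+Z^1$, where $Z^0$ consists of the tree clusters of cost at most $r$ and $\|Z^1\|\le\eta\sqrt r$. Moreover, for each time $t$,*
$$
\mathbb P(t\text{ meets an exceptional edge})\le C\big(e^{-\beta r}+N^{-1}e^{-\beta\eta'r}\big).\tag{S6}
$$
*In particular, if $r=(1+\epsilon)L$ and $\beta(1+\epsilon)>1$, then whp no edge is exceptional.*

*Proof.* On $\mathcal G$, repeatedly removing a vertex of least degree orients the graph with out-degrees at most $2k$. By the Schur test, a subgraph of maximum degree $\eta'r$ has adjacency norm at most $2\sqrt{2k\eta'r}$. The remaining light edges therefore contribute at most $2\sqrt{2kM\eta'r}$ to $\|Z^1\|$. The remaining unicyclic clusters contribute at most $\sqrt{\eta'r}$.

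Equation (S6) follows from Eq. (S5) and Markov's inequality, together with the fact that all exponential moments of the degrees are bounded uniformly in $N$. ∎

*Proof of Theorem 1, upper bounds.* Let $\mathcal S_\delta$ be the closed $\delta$-neighbourhood of $\mathcal S$, and take $\eta=\eta_\delta$. On $\mathcal G$, the matrix $H'=H(Z^0+Z^1)$ satisfies $\|(z-H')^{-1}\|\le C_\delta/r$ outside $r\mathcal S_\delta$. With $r=(1+\epsilon)L$ we have $H=H'$ whp, which gives the upper inclusion in (a).

For (b), consider
$$
f(z)=\frac{\det(z-H)}{\det(z-H')}=\det\big(1-(z-H')^{-1}(H-H')\big).
$$
This function is analytic on the complement of $r\mathcal S_\delta$ in the Riemann sphere. It satisfies $f(\infty)=1$ and $\log|f|\le C_\delta\|H-H'\|_1/r$. The domain is simply connected, because $\mathcal S_\delta$ is compact and star-shaped. Map it conformally to the unit disc, sending $\infty$ to $0$. By Jensen's formula, $H$ has at most $C\|H-H'\|_1/r$ eigenvalues outside $r\mathcal S_{2\delta}$.

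Now $\|H-H'\|_1\le2\|K\|\sum s_t$, where the sum runs over the times that meet an exceptional edge. All moments of $s_t$ are bounded, so Hölder's inequality and Eq. (S6) give
$$
\limsup_{N\to\infty}\mathbb E\rho_H(\mathbb C\setminus r\mathcal S_{2\delta})\le Ce^{-\beta^2r}.
$$
If $0<\iota<\inf_AI$, the closed set $A$ misses $\iota\mathcal S_{2\delta}$ for small $\delta$. Apply the last bound with $\iota r$ in place of $r$, and then let $\beta\to1$ and $\iota\to\inf_AI$.

*Lower bounds.* Let $\Gamma$ be a weighted tree with an eigenvalue in $O$. Whp a positive multiple of $N$ components of the graph are copies of its underlying bipartite tree. Given the graph, the weights of each copy lie within distance $1$ of $\sqrt r$ times those of $\Gamma$ with probability $e^{-rs(\Gamma)-O(\sqrt r)}$, independently of the other copies. For large $r$, such a copy has an eigenvalue in $rO$, by continuity of eigenvalues. Optimizing over $\Gamma$ proves the lower bound in (b).

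If $r=L$ and $s(\Gamma)<1$, such a copy exists whp. Eigenvalues of trees of cost below $1$ are dense in the compact set $\mathcal S$, which completes (a). ∎

## S3. The real phase

Assume $\gamma<\alpha$. Fix $\epsilon>0$ with $(1+\epsilon)\alpha'\le(1-\epsilon)\alpha$, and put $R_j=(1-\epsilon+j\epsilon/5)\alpha L$ for $0\le j\le4$. Apply Lemma 3 with $r=(1+\epsilon)L$, $\beta(1+\epsilon)>1$ and a small $\eta$.

Call a tree cluster *big* if its cost is at least $(1-\epsilon)L$. Whp big clusters are at mutual distance greater than $\sqrt L$. Indeed, by Eq. (S5), the expected number of pairs of disjoint heavy trees of that cost joined by such a short path is at most $NC^{\sqrt L}N^{-2\beta(1-\epsilon)}$. This tends to zero, since $2\beta(1-\epsilon)>2\alpha'/\alpha>1$.

**One cluster.** Let $H_0$ be obtained from $H$ by deleting the edges of all big clusters. For a big cluster $\mathcal C$ and $|s-L|\le\epsilon L$, let $H_{\mathcal C}(s)$ be obtained by restoring $\mathcal C$ alone, with its weights rescaled to cost $s$.

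By Lemma 1 and Eq. (S2), the forest part of $H_0$ has spectral radius at most $R_0$. The forest part of $H_{\mathcal C}(s)$ has at most one eigenvalue of modulus above $R_0$. That eigenvalue is real and equals $s\hat\lambda$, with $|\hat\lambda|\ge\alpha/\sqrt2$.

For small $\eta$, Lemma 2 shows that $H_{\mathcal C}(s)$ has at most one eigenvalue $\lambda_{\mathcal C}(s)$ in $|z|\ge R_1$, necessarily real. In that region,
$$
\|(z-H_0)^{-1}\|\le\frac CL,\qquad
\|(z-H_{\mathcal C})^{-1}\|\le\frac C{\min\{L,\ \operatorname{dist}(z,\operatorname{spec}H_{\mathcal C})\}} .\tag{S7}
$$
Near $\lambda_{\mathcal C}$, the second bound follows from the maximum principle for $(z-\lambda_{\mathcal C})(z-H_{\mathcal C})^{-1}$ on a disc about $s\hat\lambda$ of radius $(R_1-R_0)/5$.

Let $\Pi$ be the rank-one spectral projection of $\lambda_{\mathcal C}$. Both $\Pi$ and $\partial_sH_{\mathcal C}$ are bounded and lie within $O(\eta)$ of their forest counterparts. Hence
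$$
\lambda_{\mathcal C}'(s)=\operatorname{tr}(\Pi\,\partial_sH_{\mathcal C})=\hat\lambda+O(\eta).
$$
So the continuous function $\Lambda_{\mathcal C}(s)=\max\{R_2,R(H_{\mathcal C}(s))\}$ has slope at least $\alpha/2$ wherever it exceeds $R_2$. Extend it with slope $\alpha$ to $s>(1+\epsilon)L$. From now on, $H_{\mathcal C}$ and $\Lambda_{\mathcal C}$ are evaluated at the actual cost of $\mathcal C$.

**A gap at the top.** Condition on everything except the costs of the big clusters. These costs are then independent. Each has a density proportional to $s^{n-1}e^{-s}$ on a half-line, where $n\geq1$ is the number of edges of the cluster. Such a density is bounded by its own tail probability.

Put $\Lambda^*_{\mathcal C}=\max\{R_3,\max_{\mathcal C'\ne\mathcal C}\Lambda_{\mathcal C'}\}$, which does not depend on the cost of $\mathcal C$. The slope bound gives, conditionally,
$$
\mathbb P\big(0\le\Lambda_{\mathcal C}-\Lambda_{\mathcal C}^*\le2/L\big)\le\frac4{\alpha L}\,\mathbb P\big(\Lambda_{\mathcal C}>\Lambda^*_{\mathcal C}\big).
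$$
The events on the right are disjoint. Therefore, whp, either all $\Lambda_{\mathcal C}$ are below $R_3$, or the largest exceeds $R_3$ and all the others by more than $2/L$.

**Decoupling.** We have $H=H_0+\sum_{\mathcal C}\Delta_{\mathcal C}$, where $\Delta_{\mathcal C}=H_{\mathcal C}-H_0$. Each $\Delta_{\mathcal C}$ has norm $O(L)$ and is supported on the set $N_{\mathcal C}$ of sites adjacent to the times of $\mathcal C$.

Cauchy's formula and Eq. (S7) give $\|H_0^k\|\le CR_1^k$. For $|z|\ge R_2$, truncate the series $G_0=(z-H_0)^{-1}=\sum_kH_0^k/z^{k+1}$ at $k=\lfloor\sqrt L/4\rfloor$. The truncated series does not connect different sets $N_{\mathcal C}$. Consequently, for some $c_0>0$,
$$
\frac{\det(z-H)}{\det(z-H_0)}=\det\Big[\bigoplus_{\mathcal C}(1-\Delta_{\mathcal C}G_0)\big|_{N_{\mathcal C}}+\mathcal R(z)\Big],\qquad\|\mathcal R(z)\|\le Ce^{-c_0\sqrt L}.
$$
The block of $\mathcal C$ has determinant $\det(z-H_{\mathcal C})/\det(z-H_0)$. Its inverse is $\big(1+\Delta_{\mathcal C}(z-H_{\mathcal C})^{-1}\big)\big|_{N_{\mathcal C}}$.

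Take a circle about $0$ of radius at least $R_2$, at distance at least $1/L$ from every $\operatorname{spec}H_{\mathcal C}$. On it, the inverses of the blocks have norm $O(L^2)$. Switching off $\mathcal R$ therefore does not change the winding number of the determinant. Outside the circle, $H$ thus has as many eigenvalues as all the $H_{\mathcal C}$ together.

If all $\Lambda_{\mathcal C}<R_3$, this gives $R(H)\le R_4$, an event of vanishing probability by Eq. (1). In the other case, the circle of radius $\max_{\mathcal C}\Lambda_{\mathcal C}-1/L$ leaves exactly one eigenvalue of $H$ outside. That eigenvalue is real because $H$ is real. This proves Theorem 3(a). ∎

## S4. The complex phase

Assume $\gamma>\alpha$ and fix a small $\epsilon>0$. In this appendix, constants $C$ are also independent of $\epsilon$. Call a time $t$ a *hub* if $\tau_t\ge(1-\epsilon)L$. Let $H_0$ be the sum (2) over the times that are not hubs, and let $G_0=(z-H_0)^{-1}$.

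**The matrix without hubs.** Apply Lemma 3 with $r=(1+\epsilon/10)L$, and delete the hubs from $Z^0$ and $Z^1$. Removing edges decreases each $W_t$, so every time of the remaining forest has $\tau_t\le(1-\epsilon)L$. By Lemma 1(i) and Eq. (S3), this forest has spectral radius at most $(1-\epsilon/6)\gamma L$. Lemma 2 then gives, whp,
$$
\|G_0\|\le C_\epsilon/L\qquad\text{on }\mathcal D=\{|z|\ge(1-\epsilon/7)\gamma L\}.
$$
Fix an integer $n$ with $2^{-n}C_\epsilon\le1$.

**The neighbourhood of a hub.** Consider balls of radius $4n+10$. By comparison with a branching process, the number of edges in a ball has all exponential moments bounded uniformly in $N$. Thus $\mathbb Ee^{\beta s(\mathrm{ball})}$ is bounded for each $\beta<1$, and whp every ball has cost at most $(1+\epsilon)L$.

The expected number of times whose ball contains a cycle is bounded, and whp all degrees are $o(L)$. Given such a graph, a prescribed time is a hub with probability $o(1)$. Hence, whp, the ball around each hub is a tree in which the edges not touching the hub have total cost at most $2\epsilon L$. In particular, hubs are at mutual distance at least $4n+10$. The deterministic estimates below are made on these events.

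For a time with $\tau_t>0$, write $Z_t=U_tW_t^{1/2}$, where $U_t$ has orthonormal columns. Let $\pi_j\le1$ be the squared norm of the $j$th row $U_{t,j}$, so that $\sum_j\pi_j=2$. Define
$$
\chi_j=\sum_{t'\in\partial j\setminus t}s_{t'},\qquad\Theta_t=\sum_{t'\ne t}s_{t'}\max_{j\in\partial t'}\pi_j .
$$
For a hub, the tree structure gives $\Theta_t=\sum_j\pi_j\chi_j$ and $\sum_{j\in\partial t}\chi_j\le2\epsilon L$. Put
$$
B_t=W_t^{1/2}KW_t^{1/2},\qquad V_t=U_t^\top H_0U_t,\qquad h_t^2=1+\|H_0U_t\|_2^2+\|H_0^\top U_t\|_2^2 .
$$
The restriction of $H_0$ to $\partial t$ is diagonal, so $V_t=\sum_j(H_0)_{jj}U_{t,j}^\top U_{t,j}$ is symmetric. The columns of $H_0$ indexed by $\partial t$ have disjoint supports, and so do the rows. Therefore
$$
\|V_t\|_1\le\alpha\Theta_t,\qquad h_t^2\le1+C\sum_j\pi_j\chi_j^2\le1+C\epsilon L\Theta_t\le C\epsilon^2L^2 .\tag{S8}
$$

**Reduction to $2\times2$ matrices.** Let $U=(U_t)$, $B=\bigoplus B_t$, $V=\bigoplus V_t$ and $h=\bigoplus h_t\mathbf 1_2$, with $t$ running over the hubs. Then $H=H_0+UBU^\top$, and for $z\in\mathcal D$,
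$$
U^\top G_0U=z^{-2}(z+Q),\qquad Q=V+E,\qquad E=U^\top H_0G_0H_0U .
$$

For $k\le n$, the matrices $H_0^{k+1}U_t$ of different hubs are supported on disjoint sets of sites. Within the ball of a hub, $H_0$ acts with norm at most $2\epsilon\|K\|L\le|z|/2$. Hence
$$
\|H_0^{k+1}Uh^{-1}\|\le(|z|/2)^k,\qquad\|H_0^\top Uh^{-1}\|\le1 .
$$
Inserting $G_0=\sum_{k<n}z^{-k-1}H_0^k+z^{-n}G_0H_0^n$ into $E$ gives
$$
\|h^{-1}Eh^{-1}\|\le2/|z|+2^{-n}C_\epsilon/L\le C/L .
$$
By Eq. (S8), it follows that $\|h^{-1}Q\|$ and $\|Qh^{-1}\|$ are at most $C$, and that $\|Q\|\le C\epsilon L\le|z|/2$. So $U^\top G_0U$ is invertible, with inverse $z-Q+Q(z+Q)^{-1}Q$.

Since $\det(z-H)=\det(z-H_0)\det(1-BU^\top G_0U)$, the eigenvalues of $H$ in $\mathcal D$ are, with multiplicity, the zeros of
$$
\det\big(z-B-V-h\,\mathcal R(z)\,h\big),\qquad\text{where }\mathcal R\text{ is analytic and }\|\mathcal R\|\le C/L .\tag{S9}
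$$

The eigenvalues of $W_t$ are $\frac12\big(s_t\pm\sqrt{s_t^2-\tau_t^2}\big)$, so $(B_t+V_t)/L=K/2+O(\sqrt\epsilon)$. The eigenvalues $\gamma e^{\pm i\theta}$ of $K/2$ are simple. Thus $B_t+V_t$ has non-real eigenvalues $\lambda_t,\bar\lambda_t$, with $\operatorname{Im}\lambda_t>0$, and it is diagonalizable with bounded condition number.

Draw discs of radius $\varrho_t=C_1h_t^2/L$ about $\lambda_t$ and $\bar\lambda_t$. For a large constant $C_1$, we have $\|\mathcal R\,h(z-B-V)^{-1}h\|<1$ in $\mathcal D$ outside the discs. So every eigenvalue of $H$ in $\mathcal D$ lies in one of the discs, and these avoid the real axis for small $\epsilon$. Switching off $\mathcal R$ in Eq. (S9) shows that an isolated disc inside $\mathcal D$ contains exactly one eigenvalue.

Next,
$$
|\lambda_t|^2=\det(B_t+V_t)=\gamma^2\tau_t^2+\operatorname{tr}\big(\operatorname{adj}(B_t)V_t\big)+\det V_t .
$$
As $V_t$ is symmetric, only the symmetric part of $B_t$ enters the trace, and that part has norm at most $\alpha\|W_t\|$. By Eq. (S8),
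$$
\big||\lambda_t|^2-\gamma^2\tau_t^2\big|\le\big(\tfrac12+C\sqrt\epsilon\big)\alpha^2L\Theta_t .
$$
Divide by $|\lambda_t|+\gamma\tau_t\ge(2-C\sqrt\epsilon)\gamma L$ and use $\alpha<\gamma$. For small $\epsilon$ and large $N$, this gives
$$
|\lambda_t|+\varrho_t\le\gamma\big(\tau_t+\tfrac12\Theta_t+1\big).\tag{S10}
$$

**The law of one time.** Given $|\partial t|=k\ge2$, the matrix $W_t$ has the Wishart density, proportional to $(\det W)^{(k-3)/2}e^{-\operatorname{tr}W}$. The frame $U_t$ is uniformly distributed and independent of $W_t$. Write
$$
W_t=\frac{\tau_t}2\begin{pmatrix}\xi_0+\xi_1&\xi_2\\ \xi_2&\xi_0-\xi_1\end{pmatrix},\qquad\xi_0=\sqrt{1+\xi_1^2+\xi_2^2}.
$$
In these variables the density is proportional to $\tau^{k-1}e^{-\tau\xi_0}/\xi_0$, and $\int e^{-\tau\xi_0}\xi_0^{-1}d\xi_1d\xi_2=2\pi e^{-\tau}/\tau$. So $\tau_t$ has the Gamma law with shape $k-1$. Given $\tau_t=\tau$, the variables $\sqrt\tau\,\xi_1$ and $\sqrt\tau\,\xi_2$ converge to independent standard normals as $\tau\to\infty$.

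The density of $\tau_t$ on $(0,\infty)$ is
$$
f_N(\tau)=e^{-\tau}\sum_{k\ge2}\mathbb P(|\partial t|=k)\frac{\tau^{k-2}}{(k-2)!}.
$$
The binomial probabilities are at most $d^k/k!$, and they equal $(1+o(1))e^{-d}d^k/k!$ uniformly for $k\le L$. Terms with $k>L$ are negligible when $\tau\le2L$. With Poisson probabilities in their place, the density becomes
$$
\frac d\tau\,e^{-d-\tau}\,\mathrm I_2\big(2\sqrt{d\tau}\big)\sim\frac{d^{3/4}}{2\sqrt\pi}\,\tau^{-5/4}e^{-(\sqrt\tau-\sqrt d)^2},
$$
where $\mathrm I_2$ is the modified Bessel function. By the definition of $\ell$, and because $e^\tau f_N(\tau)$ is increasing,
$$
Tf_N(\ell+x)\to e^{-x}\ \ (x\text{ fixed}),\qquad Tf_N(\ell+x)\le C\max(e^{-x},e^{-x/2})\ \ (x>-\ell).\tag{S11}
$$
The times are independent. Hence the points $(\tau_t-\ell,-\sqrt L\,\xi_1)$ converge to the Poisson process of Theorem 3(b).

**Only the largest hubs matter.** For $0\le\pi\le1$ and $x\geq0$, convexity gives $e^{\pi x}-1\le\pi e^x$. By independence of the times,
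$$
\mathbb E\big[e^{3\Theta_t/4}\,\big|\,Z_t\big]\le\prod_{t'\ne t}\Big(1+\frac dN\sum_j\pi_j\,\mathbb E\big[e^{3s_{t'}/4}\,\big|\,j\in\partial t'\big]\Big)\le C .
$$
Fix $A>A'>0$. By Eq. (S11), the expected number of times with $0<\tau_t\le\ell-A$ and $\tau_t+\Theta_t/2\ge\ell-A'$ is at most
$$
C\int_A^\infty e^{x}e^{-3(x-A')/2}\,dx\le Ce^{3A'/2-A/2}.
$$
Outside an event of this probability, Eq. (S10) shows that every disc reaching beyond the radius $\gamma(\ell-A'+1)$ belongs to a hub with $\tau_t>\ell-A$.

**The shift.** The expected number of hubs with $\tau_t>\ell-A$ is bounded, so it suffices to study one time conditioned on this event. Each fixed $k$ contributes a vanishing fraction of $f_N$ in this range. Hence $|\partial t|\to\infty$ in probability, and $\sum_j\pi_j^2\to0$ in probability because $U_t$ is uniform.

For $j\in\partial t$, the entry $(H_0)_{jj}$ coincides on our events with $\sum_{t'\ne t}(au_{jt'}^2-bw_{jt'}^2)$. These sums are independent of each other and of $Z_t$. They have bounded variance, and their common mean tends to $(d/q)(a-b)/2=\nu$. By Chebyshev's inequality, $V_t\to\nu\mathbf 1_2$ in probability. Also $\mathbb E[\sum_j\pi_j\chi_j^2\mid Z_t]\le C$, so $\varrho_t\to0$ in probability by Eq. (S8).

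The eigenvalues of $B_t$ are $\gamma\tau_te^{\pm i\phi}$, with
$$
\cos\phi=\frac{(a-b)\xi_0+(a+b)\xi_1}{4\gamma}.
$$
Adding the shift $\nu$ gives, in probability,
$$
|\lambda_t|=\gamma\tau_t+\nu\cos\theta+o(1),\qquad\arg\lambda_t=\theta-\sigma\xi_1+o(L^{-1/2}).
$$

The limiting values of $\tau_t-\ell$ are almost surely distinct, and the radii $\varrho_t$ of these hubs tend to zero. So the discs centred beyond the radius $\gamma(\ell-A'+2)$ are isolated, and each contains exactly one eigenvalue of $H$. Letting $N\to\infty$, then $A\to\infty$, and then $A'\to\infty$ proves the Poisson limit. The uniqueness of the outermost pair and the Gumbel law follow from it, since $\mathcal D$ contains no real eigenvalue. This proves Theorem 3(b). ∎

## References

[1] J. Wishart, Biometrika **20A**, 32 (1928).

[2] V. A. Marčenko and L. A. Pastur, Math. USSR Sb. **1**, 457 (1967).

[3] I. M. Johnstone, Ann. Statist. **29**, 295 (2001).

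[4] G. J. Rodgers and A. J. Bray, Phys. Rev. B **37**, 3557 (1988).

[5] M. Krivelevich and B. Sudakov, Combin. Probab. Comput. **12**, 61 (2003).

[6] J. Alt, R. Ducatez and A. Knowles, *Poisson statistics and localization at the spectral edge of sparse Erdős–Rényi graphs*, arXiv:2106.12519.

[7] E. Hiesmayr and T. McKenzie, *The spectral edge of constant degree Erdős–Rényi graphs*, arXiv:2309.11007.

[8] S. Ganguly and K. Nam, *Large deviations for the largest eigenvalue of Gaussian networks with constant average degree*, arXiv:2102.08364.

[9] A. Sah, J. Sahasrabudhe and M. Sawhney, *The limiting spectral law for sparse iid matrices*, arXiv:2310.17635.

[10] S. Coste and Y. Zhu, *The spectral edge of sparse directed Erdős–Rényi graphs*, arXiv:2609.18369.

[11] A. M. Mambuca, C. Cammarota and I. Neri, Phys. Rev. E **105**, 014305 (2022).

[12] P. Valigi, J. W. Baron, I. Neri, G. Biroli and C. Cammarota, *Eigenvalue spectral tails and localization properties of asymmetric networks*, arXiv:2507.20225.

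[13] E. Guzmán-González and I. Pérez Castillo, *Spectral properties of a non-Hermitian extension of the diluted Wishart ensemble*, arXiv:2510.10758.

[14] J.-P. Bouchaud and M. Potters, Phys. Rev. E **102**, 062117 (2020).

[15] I. Pérez Castillo, J. Phys. Complex. **3**, 045001 (2022).

[16] M. I. Gil', *Operator Functions and Localization of Spectra*, Lecture Notes in Mathematics 1830 (Springer, 2003).

[17] M. Demuth, M. Hansmann and G. Katriel, J. Funct. Anal. **257**, 2742 (2009).

[18] B. Bollobás, *Random Graphs*, 2nd ed. (Cambridge University Press, 2001).
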